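# Global convergence of the modified Fletcher–Reeves method with Armijo-type line search for functions with 1/2-Hölder gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhou and Li proved that their modified Fletcher–Reeves method with an Armijo-type line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We prove the same conclusion, for the same method, for every function that is bounded below and has a $1/2$-Hölder continuous gradient. No convexity, restart or angle safeguard is needed. The result covers all Armijo-type rules in which each accepted stepsize is either bounded away from zero or within a fixed factor of a larger rejected one. For this class of rules the exponent $1/2$ is best possible: for every smaller exponent there is a run on a coercive function of two variables with $\|g_k\|\to1$. For the particular rule that backtracks from the unit stepsize, we construct such runs for every exponent below $\sqrt2-1$.

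**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method produces iterates $x_{k+1}=x_k+\alpha_kd_k$, where the stepsize $\alpha_k$ comes from a line search. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. The Fletcher–Reeves (FR) method [7] uses $d_0=-g_0$ and
$$d_k=-g_k+\beta_k^{FR}d_{k-1},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{1.2}$$
A method is called globally convergent if $\liminf\|g_k\|=0$.

Global convergence of the FR method was established by Zoutendijk [16] for exact line search and by Al-Baali [1] for a strong Wolfe line search. Dai et al. [4] gave a general analysis that dispenses with the sufficient descent condition. With an Armijo-type line search, (1.2) need not be a descent direction. Zhang, Zhou and Li [15] removed this difficulty by rescaling the term $-g_k$, and they proved global convergence of the resulting modified FR (MFR) method when the level set is bounded.

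All these results assume a Lipschitz continuous gradient. Li, Ni and Zhang [9] obtained a Polak–Ribière–Polyak type method that does not need this assumption. They truncate $\beta_k$ so that the angle between $d_k$ and $-g_k$ stays away from $\pi/2$, and they use a Wolfe line search. Methods of FR type have no such safeguard, and their directions can remain almost orthogonal to the gradient for many iterations, as Powell [12] observed. We know of no earlier convergence theorem for the MFR method with Armijo-type line search under a Hölder condition.

The usual proof does not extend to any Hölder exponent $\nu<1$. Put $U_k=\|d_k\|/\|g_k\|^2$, and suppose that the level set is bounded and the gradients stay away from zero. The recurrence for $d_k$ gives $U_k=O(\sqrt k)$, and the line search gives $\sum U_k^{-1-1/\nu}<\infty$. These two facts contradict each other only when $\nu=1$.

In this paper we improve the first estimate to $U_k=O(k^\beta)$ for every $\beta>0$, provided that $f$ is bounded below and $g$ is $1/2$-Hölder continuous. Global convergence follows (Theorem 3.5), and this result contains Theorem 3.3 of [15]. We also show that $1/2$ cannot be lowered for the class of line searches that we treat. Even backtracking from the unit stepsize, the rule used in [15], can fail for every $\nu<\sqrt2-1$ (Theorem 4.4). For that particular rule we do not settle the range $\sqrt2-1\le\nu<1/2$.

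The convergence proof uses a discrete form of Young's estimate for Stieltjes integrals [14], as in Davie [5]. The exponent $1/2$ is also known to be critical for parallel transport on $C^{1,\nu}$ surfaces; see Borisov [2] and De Lellis and Inauen [6]. In the counterexamples we prescribe iterates that spiral towards a circle and then interpolate a function. Liu et al. [10] used this plan for the DFP method.

Section 2 states the method and rewrites it in terms of projections. Section 3 contains the convergence proof, and Sect. 4 the counterexamples.

## 2 Algorithm

The MFR direction of [15] is given by $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-\theta_kg_k+\beta_k^{FR}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{2.1}$$

**Algorithm 1** (MFR method with a general Armijo-type line search)

**Step 0** Choose $x_0\in R^n$, $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$ and $\alpha_{\min}\in(0,1]$. Set $k:=0$.

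**Step 1** Stop if $g_k=0$. Otherwise form $d_k$ as above.

**Step 2** Find $\alpha_k>0$ such that
$$f(x_k+\alpha d_k)\le f_k+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2 \tag{2.2}$$
holds at $\alpha=\alpha_k$, and such that either $\alpha_k\ge\alpha_{\min}$ or (2.2) fails at some $\alpha\in(\alpha_k,\alpha_k/\rho]$.

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

Backtracking by the factor $\rho$ from any trial stepsize not less than $\alpha_{\min}$ implements Step 2. By *unit backtracking* we mean that $\alpha_k$ is the largest of $1,\rho,\rho^2,\dots$ satisfying (2.2). With $\delta_2>0$ this is the algorithm of [15].

Put
$$u_k=\frac{d_k}{\|g_k\|^2},\qquad U_k=\|u_k\|,\qquad a_k=\frac{g_k}{\|g_k\|^2},\qquad s_k=\|x_{k+1}-x_k\|.$$
Let $\pi_kv=v-(1+g_k^Tv)a_k$ be the orthogonal projection onto the hyperplane $\{v:g_k^Tv=-1\}$. Its linear part $P_k$ is the orthogonal projection onto $g_k^\perp$. The next lemma restates identities from [15]. A related use of $P_k$ appears in Cheng [3].

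**Lemma 2.1** *We have $g_k^Tu_k=-1$ for all $k\ge0$. For $k\ge1$ we have $u_k=\pi_ku_{k-1}$ and*
$$U_k^2-U_{k-1}^2\le\min\{\|a_k\|^2,\ -2a_k^T(u_k-u_{k-1})\}. \tag{2.3}$$

*Proof* Clearly $g_0^Tu_0=-1$, and (2.1) reads $u_k=u_{k-1}-\theta_ka_k$. If $g_{k-1}^Tu_{k-1}=-1$, then $\theta_k=1+g_k^Tu_{k-1}$, so $u_k=\pi_ku_{k-1}$ and $g_k^Tu_k=-1$. Expanding the square gives $U_k^2-U_{k-1}^2=(2\theta_k-\theta_k^2)\|a_k\|^2$. Finally, $2\theta_k-\theta_k^2\le\min\{1,2\theta_k\}$. ∎

In particular $d_k$ is a descent direction, so Step 2 can always be carried out. In terms of the length $t=\alpha\|d_k\|$, condition (2.2) becomes
$$f(x_k+tu_k/U_k)\le f_k-\delta_1t/U_k-\delta_2t^2. \tag{2.4}$$

## 3 Global convergence

Let $\Omega=\{x:f(x)\le f(x_0)\}$. This set contains all the iterates. Throughout this section we make the following assumption.

**Assumption A**

(1) The function $f$ is continuously differentiable and bounded below.

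(2) For every $\varepsilon>0$ there are $H>0$ and $r\in(0,1]$ such that
$$\|g(y)-g(x)\|\le H\|y-x\|^{1/2}\quad\text{whenever } x\in\Omega,\ \|g(x)\|\ge\varepsilon,\ \|y-x\|\le r. \tag{3.1}$$

The hypotheses of [15] imply Assumption A, because a neighborhood of a compact set contains a uniform neighborhood of it. Assumption A also holds for $f(x)=\sum_i|F_i(x)|^{p_i}$ if the $F_i$ are $C^2$, $p_i\ge3/2$ and $\Omega$ is bounded. For $p_i<2$ the gradient of such a function is in general not Lipschitz continuous.

In Lemmas 3.1–3.4 we consider an infinite run of Algorithm 1 with
$$\|g_k\|\ge\varepsilon>0\quad\text{for all }k. \tag{3.2}$$
We take $H$ and $r$ from (3.1) and put $\kappa=H/\varepsilon$. We write $\ell_{ij}=s_i+\dots+s_{j-1}$ for the length of the path from $x_i$ to $x_j$.

**Lemma 3.1** *If (3.2) holds, then $\sum_k(1+U_k)^{-3}<\infty$.*

*Proof* If $\alpha_k\ge\alpha_{\min}$, then $f_k-f_{k+1}\ge\delta_1\alpha_{\min}\varepsilon^2$. Otherwise (2.4) fails at some $t\le s_k/\rho$. If $t\le r$, the mean value theorem and (3.1) give
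$$-\delta_1t/U_k-\delta_2t^2<f(x_k+tu_k/U_k)-f_k\le-t/U_k+Ht^{3/2},$$
and hence $(1-\delta_1)/U_k<(H+\delta_2)t^{1/2}$. Whether or not $t\le r$, we obtain
$$f_k-f_{k+1}\ge\frac{\delta_1s_k}{U_k}\ge\frac{\delta_1\rho}{U_k}\min\Big\{r,\frac{(1-\delta_1)^2}{(H+\delta_2)^2U_k^2}\Big\}.$$
Thus $f_k-f_{k+1}\ge c(1+U_k)^{-3}$ for all $k$ and some $c>0$. Since $f$ is bounded below, the sum converges. ∎

The next lemma is the borderline case of Young's subdivision argument.

**Lemma 3.2** *Let $j-i\le2^p$ for an integer $p\ge0$. Suppose that numbers $R_{kl}$, $i\le k<l\le j$, satisfy $R_{k,k+1}=0$ and*
$$R_{kl}\le R_{km}+R_{ml}+C(\ell_{km}\ell_{ml})^{1/2}\qquad(k<m<l)$$
*with $C\ge0$. Then $R_{kl}\le Cp\,\ell_{kl}/2$.*

*Proof* We show by induction on $h$ that $R_{kl}\le Ch\ell_{kl}/2$ when $l-k\le2^h$. This is clear if $l-k=1$. Otherwise choose $m$ with $k<m<l$ such that $m-k$ and $l-m$ are at most $2^{h-1}$. Then use $\ell_{km}+\ell_{ml}=\ell_{kl}$ and $(\ell_{km}\ell_{ml})^{1/2}\le\ell_{kl}/2$. ∎

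Two applications of this lemma show that $U_k$ grows very little along a short piece of the path, even if that piece consists of many steps.

**Lemma 3.3** *Suppose that (3.2) holds. Let $p\ge1$ be an integer, and let $i<j$ satisfy $j-i\le2^p$ and $\ell_{ij}\le(\kappa p)^{-2}\le r$. If $U_k\le M$ for $i\le k\le j$, then*
$$U_j^2-U_i^2\le\frac{6M}{\varepsilon p}. \tag{3.3}$$

*Proof* All indices below lie in $[i,j]$. For $k<l$ we have $\|g_l-g_k\|\le H\ell_{kl}^{1/2}$. Since $g_k^Tu_k=-1$, it follows that
$$\|\pi_lu_k-u_k\|=\frac{|(g_l-g_k)^Tu_k|}{\|g_l\|}\le\kappa M\ell_{kl}^{1/2},\qquad
\|a_l-a_k\|=\frac{\|g_l-g_k\|}{\|g_l\|\,\|g_k\|}\le\frac\kappa\varepsilon\,\ell_{kl}^{1/2}. \tag{3.4}$$

Let $R_{kl}=\|u_l-\pi_lu_k\|$. By Lemma 2.1, $R_{k,k+1}=0$. For $k<m<l$,
$$u_l-\pi_lu_k=(u_l-\pi_lu_m)+P_l(u_m-\pi_mu_k)+P_l(\pi_mu_k-u_k).$$
The vector $\pi_mu_k-u_k$ is parallel to $g_m$, and
$$\|P_lg_m\|=\|P_l(g_m-g_l)\|\le\kappa\ell_{ml}^{1/2}\|g_m\|.$$
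Hence $R_{kl}\le R_{ml}+R_{km}+\kappa^2M(\ell_{km}\ell_{ml})^{1/2}$. Lemma 3.2 gives $R_{kl}\le\kappa^2Mp\ell_{kl}/2\le\kappa M\ell_{kl}^{1/2}$. Together with (3.4), this yields
$$\|u_l-u_k\|\le2\kappa M\ell_{kl}^{1/2}. \tag{3.5}$$

Next let
$$S_{kl}=\sum_{h=k+1}^la_h^T(u_h-u_{h-1})-a_l^T(u_l-u_k).$$
Then $S_{k,k+1}=0$ and $S_{kl}-S_{km}-S_{ml}=(a_m-a_l)^T(u_m-u_k)$. By (3.4) and (3.5), Lemma 3.2 applies to $|S_{kl}|$ with $C=2\kappa^2M/\varepsilon$. Therefore
$$|S_{ij}|\le\frac{\kappa^2Mp\,\ell_{ij}}{\varepsilon}\le\frac M{\varepsilon p}.$$
By (3.5) we also have $|a_j^T(u_j-u_i)|\le2M/(\varepsilon p)$. Summing the second bound in (2.3) gives
$$U_j^2-U_i^2\le-2S_{ij}-2a_j^T(u_j-u_i),$$
and (3.3) follows. ∎

**Lemma 3.4** *If (3.2) holds, then $U_k=O(k^\beta)$ for every $\beta>0$.*

*Proof* Let $f_*=\lim f_k$ and $C_0=14\kappa^2/(\delta_1\varepsilon)$. Fix $k_0$ such that $C_0(f_{k_0}-f_*)\le\frac\beta2\log2$. Let $p\ge3$ be so large that $2^p>k_0$ and $\ell_*:=(\kappa p)^{-2}\le r$. For $k\ge k_0$ put
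$$M_k=\max\{p/\varepsilon,U_{k_0},\dots,U_k\}.$$
Divide $[k_0,2^p]$ into consecutive intervals $[i,j]$ as follows. Given $i$, let $j$ be the first index in $(i,2^p]$ with $\ell_{ij}>\ell_*$, or let $j=2^p$ if there is none.

Consider one such interval. Lemma 3.3 gives $U_k^2\le U_i^2+6M_j/(\varepsilon p)$ for $i\le k<j$. The first bound in (2.3) gives $U_j^2-U_{j-1}^2\le\varepsilon^{-2}\le M_j/(\varepsilon p)$. Hence $M_j^2-M_i^2\le7M_j/(\varepsilon p)$, and so
$$M_j-M_i\le\frac7{\varepsilon p}\le M_i.$$

For every interval except possibly the last, (2.4) gives $f_i-f_j\ge\delta_1\ell_*/M_j$. For these intervals,
$$\log\frac{M_j}{M_i}\le\frac7{\varepsilon pM_i}\le\frac{14}{\varepsilon pM_j}\le C_0p\,(f_i-f_j).$$
For the last interval we use $M_j\le2M_i$. Adding these estimates, we find
$$M_{2^p}\le2\max\{p/\varepsilon,U_{k_0}\}\,2^{\beta p/2}.$$
The choice $p=\lceil\log_2k\rceil$ proves the lemma. ∎

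The main result follows.

**Theorem 3.5** *Under Assumption A, Algorithm 1 either stops at a stationary point or generates a sequence with*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Otherwise (3.2) holds for some $\varepsilon>0$. Lemma 3.4 with $\beta=1/3$ then shows that $\sum(1+U_k)^{-3}$ diverges, contrary to Lemma 3.1. ∎

## 4 Counterexamples

Fix $\delta_1,\rho\in(0,1)$ and $\delta_2\ge0$, and put $q=1/\rho$. We construct nonconvergent runs in $R^2$ for functions with locally $\nu$-Hölder gradient. Two cases are treated together:

* **Case (a)**, for the general line search: $2/5\le\nu<1/2$ and $\mu=1$.
* **Case (b)**, for unit backtracking: $2/5\le\nu<\sqrt2-1$ and $\mu=1/(1+\nu)$.

Put $\eta=1/\nu-3+2\nu\mu$. This equals $(1-\nu)(1-2\nu)/\nu$ in case (a) and $(1-2\nu-\nu^2)/(\nu+\nu^2)$ in case (b). In both cases $0<\eta\le3/10$.

The direction and the norm of the gradient will oscillate a quarter of a period out of phase. This makes $U_k$ grow so quickly that the total decrease of $f$ is small. To have trial steps rejected, we shall raise $f$ away from the iterates. The trial points must therefore avoid later iterates, and in case (b) this needs a special pattern of step lengths.

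A *word* is a finite sequence of *letters* from $\{1,q,q^2,\dots\}$. Its *nodes* are its partial sums, including $0$, and its *length* is the last node. The counting argument in the next proof is of a kind familiar from the study of lacunary sequences [11].

**Lemma 4.1** *Let $0<\beta<1$. There are $B>1$, $c>0$ and words $W_1,W_2,\dots$ with the following properties.*

*(i) The last letter of $W_h$ is its largest, and equals $T_h=B^{h-1}T_1$. The word has length $L_h\le2T_h$ and at least $cT_h^{1-\beta}$ letters.*

*(ii) Suppose that a node $p$ of $W_h$ is followed by the letter $l$, and that $t$ is a power of $q$ with $l<t\le T_h$. Then $p+t<L_h$, and $|p+t-p'|\ge ct$ for every node $p'$.*

*Proof* Call $y>0$ *good for $i$* if $\operatorname{dist}(q^i(1-y),\mathbb Z)\ge qy$. For fixed $i\ge1$ all small $y$ are good. Indeed, for small $y$ the distance equals $q^iy$ if $q^i$ is an integer, and it stays away from zero otherwise.

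Let $B$ be a large power of $q$, and put $N=\lceil B^{1-\beta}\rceil$ and $y_*=N/B$. Start with $W_0=(1)$ and $T_0=L_0=1$. Let $W_h$ consist of $N_h$ copies of $W_{h-1}$ followed by the letter $T_h$. Then $L_h=Z_h+T_h$, where $Z_h=N_hL_{h-1}$. We arrange that
$$y_h:=Z_h/L_h\ \text{ is good for every } i\ge1\text{ with }q^i\le8N. \tag{4.1}$$
For $h=1$, take $N_1=1$ and let $T_1$ be a sufficiently large power of $q$.

For $h\ge2$, put $T_h=BT_{h-1}$ and consider the candidates $N_h=N,\dots,2N$. By induction, $L_{h-1}/T_h\in[1/B,2/B]$. For large $B$ it follows that $L_h\le2T_h$, and that the $N+1$ candidate values of $y_h$ lie in $(0,4y_*]$ and are at least $1/(2B)$ apart.

Let $q^i\le8N$. The candidate values that are not good for $i$ lie in at most $4q^iy_*+3$ intervals of length $8qy_*q^{-i}$. Each interval contains at most $16qNq^{-i}+1\le24qNq^{-i}$ of them. Hence at most $24qN(4y_*+3q^{-i})$ candidates fail for $i$.

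Fix $I$ with $72q\sum_{i>I}q^{-i}\le1/2$. Take $B$ so large that every $y\le4y_*$ is good for all $i\le I$, and that $96qy_*\log_q(8N)\le1/2$. Then at most $N$ candidates fail in total, so (4.1) can be met. The word $W_h$ has at least $N^{h-1}$ letters, and (i) follows.

For $W_1=(1,T_1)$, property (ii) is immediate. Let $h\ge2$. Since $l<T_h$, the letter $l$ belongs to a copy of $W_{h-1}$. If $t\le T_{h-1}$, apply the induction hypothesis inside that copy.

Otherwise $t=q^iT_{h-1}$ with $i\ge1$. We have $L_h-(p+t)\ge Z_h-p\ge T_{h-1}$, so it remains to consider nodes $p'\le Z_h$. If $t>2Z_h$, then $p+t-p'\ge t/2$. If $t\le2Z_h$, then $q^i\le8N$. Both $p$ and $p'$ are congruent modulo $L_{h-1}$ to points of $[0,Z_{h-1}]$, and $t/L_{h-1}=q^i(1-y_{h-1})$. Thus (4.1) gives
$$|p+t-p'|\ge(q-1)Z_{h-1}\ge(q-1)T_{h-2}.$$
Since $t\le B^2T_1T_{h-2}$, property (ii) holds with $c$ independent of $h$. ∎

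In case (b) we use these words with $\beta=\eta/3$. In case (a), let $c_0\in(0,1]$ be the least nonzero value of $|q-i-i'/q|$ over integers $i,i'\ge0$, and fix a power $Q$ of $q$ with $Q\ge2q(q+1)/c_0$.

We now define the trajectory. Let $e(\varphi)=(\cos\varphi,\sin\varphi)^T$. For $k\ge1$ we prescribe points $x_k=r_ke(\omega_k)$, vectors $u_k=U_ke(\varphi_k)$ and $g_k$, and numbers $\alpha_k$ and $f_k$. We start from $r_1=1$, $\omega_1=0$ and a large number $U_0=V_*$.

The indices $k\ge1$ are grouped into consecutive *blocks*. The block that begins at $k_0$ has the parameter $V=U_{k_0-1}$. Let $\bar\alpha$ be the power of $\rho$ in $[V^{-1-1/\nu},qV^{-1-1/\nu})$, and put
$$s=\bar\alpha V,\qquad m=4\lceil V^\mu\rceil,\qquad \lambda=ms,\qquad w=V^{\nu\mu-1},\qquad A=\gamma V^{\mu-1}w,$$
where $\gamma\in(0,1]$ is a small constant. The block has a word $(l_0,\dots,l_{\bar n-1})$ and an angle $\tau$, chosen as follows.

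* In case (a), the word is $(1,Q)$ repeated $\lceil V^{1/\nu-1}\rceil$ times, and $\tau=2/V$.
* In case (b), the word is the first $W_h$ for which $T:=sT_h\ge6/((\sqrt q-1)V)$, and $\tau=\sqrt q\,(\delta_2+\frac12)T$. In this case $A=\gamma/V$.

Let $J=\lfloor(\bar n-1)/m\rfloor$. For $k=k_0+j$ with $0\le j<\bar n$, put $\xi_k=2\pi j/m$ if $j\le Jm$, and $\xi_k=0$ otherwise. Thus the block contains $J$ full periods, and $\xi_k\in2\pi\mathbb Z$ at both of its ends. Define
$$\sigma_k=\tau+A\sin\xi_k,\qquad b_k=1+w(\cos\xi_k-1),\qquad \varphi_k=\omega_k+\frac\pi2+\sigma_k,\qquad \psi_k=\varphi_k-\varphi_{k-1},$$
with $\varphi_0=\varphi_1$ and $u_0=U_0e(\varphi_0)$. Let $U_k$ be the larger root of
$$U_k(U_k-U_{k-1}\cos\psi_k)=b_kU_{k-1}\sin\psi_k, \tag{4.2}$$
and set
$$g_k=\frac{e(\omega_k+\sigma_k)}{b_k}-\frac{e(\varphi_k)}{U_k},\qquad \alpha_k=\bar\alpha l_j,\qquad s_k=\alpha_kU_k\|g_k\|^2,\qquad x_{k+1}=x_k+s_ke(\varphi_k).$$
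The polar angle $\omega_{k+1}$ is taken nearest to $\omega_k$.

We have $g_k^Tu_k=-1$, and (4.2) gives $u_k-u_{k-1}=-(b_kU_{k-1}\sin\psi_k)\,g_k$. Hence
$$u_k=\pi_ku_{k-1}. \tag{4.3}$$

Finally, let $f_k=r_k+\zeta_k$, where
$$\zeta_{k_0+j}=As\sum_{i<j}l_i\sin\xi_{k_0+i}\quad\text{in case (a)},\qquad \zeta_k=0\quad\text{in case (b)}.$$
In case (a) the sum over each full period vanishes, because $m/2$ is even. So the formula also holds for $j=\bar n$.

From now on, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are independent of $V_*$ and of the indices. Until $\gamma$ is fixed, they are also independent of $\gamma$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $V_*\to\infty$. For $V\ge V_*$, the definitions and Lemma 4.1(i) give
$$\begin{gathered}
s^\nu\asymp\tau\asymp s\sum_jl_j\asymp V^{-1},\qquad \lambda^\nu\asymp w,\qquad \lambda\lesssim V^{-1}\le w,\qquad A\le w,\qquad w^2=o(V^{-1}),\\
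V^{1/\nu-1-\eta/2}\lesssim\bar n\lesssim V^{1/\nu-1},\qquad J\asymp\bar n/m,\qquad |\zeta_k|\lesssim A\lambda\lesssim V^{-1-\nu}.
\end{gathered} \tag{4.4}$$

**Lemma 4.2** *For a suitable $\gamma$ and all large $V_*$, the construction continues indefinitely, and every block has the following properties.*

*(i) $r_k=1+o(1)$, $|U_k-V|\le1$, $\|g_k-e(\omega_k)\|=O(w)$ and $s_k=sl_j(1+O(w))$.*

*(ii) The parameter $V^+$ of the next block satisfies $V^{\eta/2-1}\lesssim V^+-V\lesssim V^{\eta-1}$.*

*(iii) $f_k-f_{k+1}\asymp s_k/V$ and $f_k-f_{k+1}\ge\delta_1s_k/U_k+\delta_2s_k^2$.*

*Proof* We argue by induction on the index. Assume that (ii) holds for the completed blocks, and that $|r_k-1|\le V_*^{-\eta/4}$ and $|U_k-V|\le1$ so far. The estimates below recover the last two bounds at the next index.

The remaining claims in (i) follow from the definitions. In particular, the path has length $\asymp1/V$ in a full block, and $\omega_{k+1}-\omega_k=s_k(1+o(1))$. For $k>k_0$,
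$$\psi_k=\omega_k-\omega_{k-1}+A(\sin\xi_k-\sin\xi_{k-1}),$$
while $\psi_{k_0}=O(1/V)$. So $\psi_k=o(1)$, equation (4.2) has real roots, and the quadratic formula gives
$$U_k-U_{k-1}=b_k\psi_k+O(V\psi_k^2).$$

The angle $\psi_{k_0}$ and the increments of $\omega_k$ contribute $O(1/V)$ to the change of $U_k$ over the whole block. The remaining terms contribute, over one period,
$$A\sum b_k(\sin\xi_k-\sin\xi_{k-1})+O\Big(\frac{VA^2}{m}\Big)=Aw\Big(\frac m2\sin\frac{2\pi}m+O(\gamma)\Big),$$
and they contribute $O(A)$ over part of a period. Fix $\gamma$ so small that the last bracket lies in $[1,6]$. By (4.4),
$$JAw\asymp\bar nw^2/V,\qquad V^{\eta/2-1}\lesssim\bar nw^2/V\lesssim V^{\eta-1}.$$
This proves (ii), and it shows that $U_k-V=O(V^{\eta-1}+A)=o(1)$ throughout the block.

For $z=x_k+te(\varphi_k)$ with $t>0$, we have
$$r_k-\|z\|=\frac{t(2r_k\sin\sigma_k-t)}{r_k+\|z\|}. \tag{4.5}$$
Since $\sigma_k=O(w)$, it follows that
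$$r_k-\|z\|=t\big(\sigma_k-t/2+o(1/V)\big)\qquad\text{if }t=O(1/V). \tag{4.6}$$

In case (a), $s_k=o(1/V)$ and $\zeta_{k+1}-\zeta_k=s_k(A\sin\xi_k+O(w^2))$. Thus $f_k-f_{k+1}=s_k(2+o(1))/V$. In case (b), $s_k\le T(1+o(1))$, and so
$$\frac{f_k-f_{k+1}}{s_k}-\delta_2s_k\ge(\sqrt q-1)(\delta_2+\tfrac12)T-A-o(1/V)\ge\frac{2-o(1)}V.$$
In this case (4.6) also gives $f_k-f_{k+1}=O(s_k/V)$. This proves (iii).

Finally, $f_1=1$, and $f_k$ decreases by $O(V^{-2})$ in each block. By (ii), summation over the completed blocks gives
$$\sum V^{-2}\lesssim\sum(V^+-V)V^{-1-\eta/2}\lesssim V_*^{-\eta/2}.$$
Hence $r_{k+1}=f_{k+1}-\zeta_{k+1}=1+O(V_*^{-\eta/2})$, which closes the induction. ∎

Write $V_i$ for the parameter of the block containing the index $i$. By (ii), $V_i$ is nondecreasing and tends to infinity. Since a block has length $\asymp1/V$, the parameter changes by a factor $1+o(1)$ along any piece of the path of length at most one.

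We record how far apart the points are. Let $1\le i<j$. If $\ell_{ij}\le1/2$, the angles $\varphi_i,\dots,\varphi_j$ differ by at most $\ell_{ij}+o(1)$. Therefore
$$e(\varphi_k)^T(x_j-x_i)\ge\ell_{ij}/2\qquad\text{if }\ell_{ij}\le1/2\text{ and }i\le k\le j, \tag{4.7}$$
and the left side equals $\ell_{ij}(1+o(1))$ if $\ell_{ij}=o(1)$. If $\ell_{ij}>1/2$, then (iii) gives $f_i-f_j\gtrsim1/V_i$. Since $|\zeta_i|+|\zeta_j|=O(V_i^{-1-\nu})$, we obtain
$$r_i-r_j\gtrsim1/V_i\qquad\text{if }\ell_{ij}>1/2. \tag{4.8}$$

Let $X$ be the closure of $\{x_k:k\ge1\}$. By (4.7) and (4.8), each $x_k$ is isolated in $X$. Fix a smooth function $F$ on $R^2$ with $F(x)=\|x\|$ for $\|x\|\ge1/2$.

We need two facts about a closed set $X$; see [13, Ch. VI, §2].

* *Whitney's extension theorem.* Suppose that $\zeta:X\to R$ and $v:X\to R^2$ are bounded by $C$ and satisfy, for $x,y\in X$,
$$\|v(y)-v(x)\|\le C\|y-x\|^\nu,\qquad|\zeta(y)-\zeta(x)-v(x)^T(y-x)|\le C\|y-x\|^{1+\nu}. \tag{4.9}$$
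Then there is a bounded $E\in C^1(R^2)$ with $E=\zeta$ and $\nabla E=v$ on $X$, whose gradient is $\nu$-Hölder continuous with constant $O(C)$.
* *Regularized distance.* There is a function $\Delta$, smooth off $X$, with $\operatorname{dist}(\cdot,X)\le\Delta\lesssim\operatorname{dist}(\cdot,X)$. Off $X$ it satisfies $\|\nabla\Delta\|\lesssim1$ and $\|\nabla^2\Delta\|\lesssim1/\Delta$.

The first and second derivatives of $\Delta^{1+\nu}$ off $X$ are $O(\Delta^\nu)$ and $O(\Delta^{\nu-1})$. Hence $\Delta^{1+\nu}$ has a $\nu$-Hölder gradient that vanishes on $X$. To see this, use the second bound when $\|x-y\|<\operatorname{dist}(x,X)/2$, and the first otherwise.

**Lemma 4.3** *There is a bounded $E\in C^1(R^2)$, whose gradient is $\nu$-Hölder continuous with constant $O(1)$, such that $F+E$ has value $f_k$ and gradient $g_k$ at $x_k$ for all $k\ge1$. Both $E$ and $\nabla E$ vanish at the accumulation points of $X$.*

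*Proof* We verify (4.9) for $\zeta(x_k)=\zeta_k$ and $v(x_k)=g_k-e(\omega_k)$. By (4.4) and Lemma 4.2,
$$|\zeta_k|\lesssim V_k^{-1-\nu},\qquad \|v(x_k)\|\lesssim V_k^{-\nu}. \tag{4.10}$$
Let $i<j$, $\ell=\ell_{ij}$ and $V=V_i$. If $\ell\ge1/V$, then $\|x_j-x_i\|\gtrsim1/V$ by (4.7) and (4.8). In this case (4.9) follows from (4.10).

Suppose that $\ell<1/V$. Then $\|x_j-x_i\|\asymp\ell\gtrsim s$, and all the blocks involved have comparable parameters. Each step has length $\gtrsim s$, and it changes $b_k$ and $A\sin\xi_k$ by $O(w/m)$. Between $i$ and $j$, these two quantities therefore change by
$$O(w\min\{1,\ell/\lambda\})=O(\ell^\nu).$$
The angle $\omega_k$ changes by $O(\ell)$. The quantities $\tau$ and $1/U_k$ are $O(1/V)$, and $1/V\asymp s^\nu\lesssim\ell^\nu$. Hence $\|g_k-g_i\|=O(\ell^\nu)$ for $i\le k\le j$. By Lemma 4.2(iii),
$$f_j-f_i-g_i^T(x_j-x_i)=\sum_{k=i}^{j-1}\Big(f_{k+1}-f_k+\frac{s_k}{U_k}+(g_k-g_i)^T(x_{k+1}-x_k)\Big)=O(\ell^{1+\nu}).$$
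The same bound with $g_j$ in place of $g_i$ follows. Subtracting the corresponding expressions for the smooth function $F$ gives (4.9).

By (4.10), the data extend continuously by zero to the accumulation points. Whitney's theorem now gives $E$. ∎

**Theorem 4.4** *Let $\delta_1,\rho\in(0,1)$ and $\delta_2\ge0$ be arbitrary.*

*(a) For every $\nu\in(0,1/2)$ there are a coercive $f\in C^1(R^2)$ with locally $\nu$-Hölder gradient and a run of Algorithm 1 on $f$ with $\|g_k\|\to1$. In this run $\alpha_0=1$. For $k\ge1$, the stepsize $\alpha_k$ is a power of $\rho$, and (2.2) fails at $\alpha_k/\rho$.*

*(b) For every $\nu\in(0,\sqrt2-1)$, the function and the run can be chosen so that all stepsizes are those of unit backtracking.*

*Proof* Local Hölder continuity passes to smaller exponents, so we may assume that $\nu\ge2/5$ and use the construction above. Put
$$f=F+E+K\Delta^{1+\nu},$$
where $K$ is a large constant. This function is coercive and has a $\nu$-Hölder gradient. It has value $f_k$ and gradient $g_k$ at $x_k$ for $k\ge1$.

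By Lemma 4.2, $\|g_k\|\to1$, and (2.4) holds at $t=s_k$. Also $\alpha_k=O(V_k^{-2})<1$. It remains to verify the required rejections and to supply $x_0$. Fix $k=k_0+j\ge1$, let $V=V_k$, and consider a trial point $z=x_k+te(\varphi_k)$.

*Short trial steps.* We claim that (2.4) fails whenever
$$s\lesssim t\lesssim1/V\qquad\text{and}\qquad|\ell_{ki}-t|\gtrsim t\ \text{ for all }i>k. \tag{4.11}$$
If $x_i$ is within path length $1/2$ of $x_k$, compare the coordinates of $x_i$ and $z$ along $e(\varphi_k)$. By (4.11), (4.7) and the remark after (4.7), we get $\|z-x_i\|\gtrsim t$. For all other $i$, (4.8) gives $|r_i-r_k|\gtrsim1/V$, whereas $\|z\|-r_k=o(1/V)$ by (4.6). Hence $\operatorname{dist}(z,X)\gtrsim t$. With constants $c,C>0$ independent of $K$, it follows that
$$f(z)-f_k\ge-t/U_k-Ct^{1+\nu}+cKt^{1+\nu}.$$
Since $1/U_k\lesssim t^\nu$, the right side is positive for large $K$. This proves the claim.

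*Rejections in case (a).* We verify (4.11) for $t=qs_k$. Relative errors $o(1)$ in the step lengths do not affect (4.11), so we omit them. If $l_j=1$, then $t=qs$ lies strictly between $\ell_{k,k+1}=s$ and $\ell_{k,k+2}=(1+Q)s$, and (4.11) holds.

Let $l_j=Q$, and measure lengths in units of $Qs$, so that $t=q$. In the next block, $\bar\alpha$ is either unchanged or divided by $q$. Within the present and the next block, therefore, the steps from $x_k$ alternate between long steps of length $1$ or $1/q$ and short steps of length $1/Q$ or $1/(qQ)$. Write $\ell_{ki}=S+S'$, where $S$ is the sum of the long steps and $S'$ that of the short ones.

If $S>q+1$, there is nothing to prove. Otherwise there are at most $q(q+1)$ steps of each kind, so $S'\le c_0/2$. If $S\ne q$, then $|S+S'-q|\ge c_0/2$. If $S=q$, there are at least two long steps, and so $S+S'-q\ge1/(qQ)$. Thus (4.11) holds.

*Rejections in case (b).* We must reject $t=q^is_k$ for all $i\ge1$. If $q^il_j\le T_h$, then (4.11) follows from Lemmas 4.1(ii) and 4.2(i). Otherwise $t\ge qT(1-o(1))$, and we first show that
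$$\|z\|-r_k+\delta_2t^2\gtrsim\min\{t^2,1\}. \tag{4.12}$$
In this case $0<\sigma_k=O(1/V)$. If $t\ge4\sigma_k$, then (4.5) gives $\|z\|-r_k\ge t^2/(9+3t)$. If $t<4\sigma_k$, then by (4.6) the left side of (4.12) is at least
$$t\big((q-\sqrt q)(\delta_2+\tfrac12)T-A-o(1/V)\big)\ge t/V\gtrsim t^2.$$
This proves (4.12).

Let $y$ be a point of $X$ nearest to $z$, and put $d=\|z-y\|\le t$. Since $E=0$ on $X$ in case (b), for large $K$ we have
$$E(z)+K\Delta(z)^{1+\nu}\ge-\|\nabla E(y)\|d+d^{1+\nu}\ge-\|\nabla E(y)\|^{1+1/\nu}.$$
If $y$ is an accumulation point, the right side is zero. If $y=x_i$, it is $O(V_i^{-1/\nu})$, because $w=V^{-1/(1+\nu)}$ in every block.

Moreover, $1/V_i\lesssim t$. This is clear if $V_i\ge V/2$. If $V_i<V/2$, then $i<k$ and $\ell_{ik}>1/2$, so (4.8) gives $1/V_i\lesssim\|x_i-x_k\|\le2t$. Since $1/\nu>2$, we conclude that $V_i^{-1/\nu}=o(1)\min\{t^2,1\}$.

Now $f_k=r_k$, and $F(z)=\|z\|$ because $\|z\|\ge r_k\cos\sigma_k\ge1/2$. So (4.12) yields $f(z)>f_k-\delta_2t^2$, and (2.4) fails.

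*The initial point.* Fix $K$ and $V_*$ large enough for all the estimates above. Put $g_0=-u_0/U_0^2$ and $x_0=x_1+g_0$. Then $d_0=-g_0$ satisfies $d_0/\|g_0\|^2=u_0$ and $x_1=x_0+d_0$. We have $\|x_0\|>1$ and $e(\varphi_1)^T(x_0-x_1)<0$. By (4.7) and (4.8) with $i=1$, it follows that $x_0\notin X$.

Add to $f$ a nonnegative smooth function supported in a small ball about $x_0$ that is disjoint from $X$. Choose it so that the gradient at $x_0$ becomes $g_0$, and so that the value at $x_0$ is large enough for (2.2) to hold with $k=0$ and $\alpha=1$. The data on $X$ do not change, and rejected trial steps remain rejected.

By (4.3) and Lemma 2.1, the MFR directions from $x_0$ are $d_k=\|g_k\|^2u_k$. Hence $\{x_k\}$ is a run with the stated properties. ∎

Theorems 3.5 and 4.4(a) show that, for every choice of its parameters, Algorithm 1 is globally convergent on all coercive functions with locally $\nu$-Hölder gradient, $0<\nu\le1$, if and only if $\nu\ge1/2$. Theorem 4.4(b) shows that continuous differentiability and a bounded level set do not suffice even for the original algorithm of [15]. For other conjugate gradient methods whose analysis rests on the Zoutendijk condition, see the survey [8]; our results concern only the MFR direction.

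## References

1. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. **5**, 121–124 (1985)
2. Borisov, Ju.F.: The parallel translation on a smooth surface. I. Vestnik Leningrad. Univ. **13**(7), 160–171 (1958)
3. Cheng, W.: A two-term PRP-based descent method. Numer. Funct. Anal. Optim. **28**, 1217–1230 (2007)
4. Dai, Y.H., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y.: Convergence properties of nonlinear conjugate gradient methods. SIAM J. Optim. **10**, 345–358 (1999)
5. Davie, A.M.: Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express, abm009 (2008)
6. De Lellis, C., Inauen, D.: $C^{1,\alpha}$ isometric embeddings of polar caps. arXiv:1809.04161 (2018)
7. Fletcher, R., Reeves, C.: Function minimization by conjugate gradients. Comput. J. **7**, 149–154 (1964)
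8. Hager, W.W., Zhang, H.: A survey of nonlinear conjugate gradient methods. Pacific J. Optim. **2**, 35–58 (2006)
9. Li, B., Ni, T., Zhang, Z.: A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930 (2022)
10. Liu, B., Wang, Z., Wen, Z., Yuan, Y., Zhang, L.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
11. Pollington, A.D.: On the density of sequence $\{n_k\xi\}$. Illinois J. Math. **23**, 511–515 (1979)
12. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
13. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
14. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
15. Zhang, L., Zhou, W., Li, D.: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numer. Math. **104**, 561–572 (2006)
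16. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37–86. North-Holland, Amsterdam (1970)
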